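# The exact range of the small positive eigenvalues of saddle point matrices with prescribed angles between the blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz, Sartenaer, and Tannier bounded the positive eigenvalues of a Karush–Kuhn–Tucker (KKT) matrix from below by cutting the spectrum of its (1,1) block and using the smallest cosine between the lower invariant subspace and the range of the constraint block. For a positive semidefinite (1,1) block and a full rank constraint block, we determine the best lower bound that depends on the spectra of the two blocks and on the smallest cosine at every cut-off. It is given by a secular equation and is attained for all admissible data. It can exceed the earlier angle-based bounds by an arbitrarily large factor. For the data entering the bound of Ruiz, Sartenaer, and Tannier, we find the whole interval of possible values of the smallest nonnegative eigenvalue. When all the angles are known at one cut-off of index $p$, with $p$ at most the number of constraints and the dimension of their null space, we find the exact range of each of the $p$ smallest nonnegative eigenvalues. When all the angles are prescribed at all cut-offs, computing the best lower bound to high accuracy is NP-hard.

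**Key words.** saddle point matrices, eigenvalue bounds, principal angles, secular equation

## 1. Introduction

We study the saddle point matrix

$$
\mathcal A=\begin{bmatrix}A&B\\ B^T&0\end{bmatrix}.\tag{1.1}
$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $B\in\mathbb R^{n\times m}$ has full column rank, and $1\le m<n$. The eigenvalues of $A$ are $\mu_1\le\dots\le\mu_n$, and the singular values of $B$ lie in an interval $[\sigma,\tau]$ with $\sigma>0$. The matrix $\mathcal A$ has $m$ negative eigenvalues and $n$ nonnegative ones, $\lambda_1\le\dots\le\lambda_n$. The latter are positive when $\mathcal A$ is nonsingular, in particular when $\mu_1>0$.

The inclusion intervals of Rusten and Winther [8, Lemma 2.1] give $\lambda_1\ge\mu_1$, which ignores the relative position of the blocks. Let $c_p$ be the smallest cosine of the principal angles between $\operatorname{Im}(B)$ and the span of the first $p$ eigenvectors of $A$. Assuming $B^TB=I$, $\mu_1>0$, and $\mu_n=1$, Ruiz, Sartenaer, and Tannier [7, Theorem 4.1] proved that

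$$
\lambda_1\ge\max_{1\le p\le r-1}\ \min\left(\frac{\mu_{p+1}}2,\ \frac{\mu_1+\frac45c_p^2\mu_{p+1}}{1+\frac45c_p^2}\right),\qquad r=\min(m,n-m).\tag{1.2}
$$

They asked for extensions to semidefinite $A$ and to unnormalized blocks. Bradley and Greif [1, Theorem 8] covered these cases for nonsingular $\mathcal A$, using the cut-off $p=m$:

$$
\lambda_1\ge\min\left(\mu_{m+1}(1-s_m),\ \sigma\sqrt{1-s_m}\right),\qquad s_m=\sqrt{1-c_m^2}.\tag{1.3}
$$

The effect of a single angle is visible on the matrix

$$
\begin{bmatrix}\mu&0&\sigma c\\ 0&\gamma&\sigma s\\ \sigma c&\sigma s&0\end{bmatrix},\qquad 0\le\mu\le\gamma,\quad c,s\ge0,\quad c^2+s^2=1,\tag{1.4}
$$

which for $\gamma=\sigma=1$ is the introductory example of [7]. Its characteristic polynomial is

$$
\chi(\lambda)=\sigma^2c^2(\gamma-\mu)-(\lambda-\mu)\bigl(\sigma^2+\lambda(\gamma-\lambda)\bigr).\tag{1.5}
$$

We write $\Lambda_\sigma(\mu,\gamma,c)$ for the middle root. By interlacing, this root lies in $[\mu,\gamma]$ and the largest root is at least $\gamma$.

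The same cubic occurs in the work of Krendl, Simoncini, and Zulehner [6, Theorem 2], who sharpened an estimate of Gould and Simoncini [4]. Those bounds take as input the smallest eigenvalue of the compression of $A$ to $\operatorname{Ker}(B^T)$, rather than angles.

Each of (1.2) and (1.3) uses one cut-off at a time. Our purpose is to determine exactly what all the cosines together imply. The answer, Theorem 4.1, has a simple consequence in the normalized case $B^TB=I$, $\mu_n\le1$:

$$
\mu_1+\frac45\sum_{p=1}^m c_p^2(\mu_{p+1}-\mu_p)\ \le\ \lambda_1\ \le\ \min_{1\le p\le m}\bigl(\mu_p+c_p^2(1-\mu_p)\bigr).\tag{1.6}
$$

The contributions of the cut-offs thus add up, and both the cap $\mu_{p+1}/2$ and the denominator in (1.2) disappear.

For $\mu_1=0$, the left inequality in (1.6) and our one-cut-off lower bound on $\lambda_1$ could also be reached from [6], after estimating the compression of $A$ through the cosines. The optimal bound requires a secular equation with one term per eigenvalue in place of the cubic. To our knowledge, that bound and the exact ranges in Theorems 3.6 and 4.1 are new.

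Section 2 illustrates the results on two examples. Section 3 derives general lower and upper bounds for $\lambda_j$ and settles the case of one cut-off. Section 4 contains the main theorem, the comparison with (1.2) and (1.3), and a limit on further refinement. The lemmas and the hardness result are proved in the appendices.

## 2. Interaction between the blocks at several scales

In both examples $B^TB=I$ and $\mu_n=1$. The values quoted follow from the results of sections 3 and 4.

### 2.1. Illustration on a graded example

Let $m=k+1$ and $n=2k+2$. Take

$$
\mu_p=2^{p-k-1},\qquad c_p^2=2^{-p}\qquad(1\le p\le k),
$$

with all the other eigenvalues of $A$ equal to one. The bound (1.2) is at most $2\cdot2^{-k}$, and (1.3) is at most $c_m^2\le2^{-k}$. Each of the first $k$ terms of the sum in (1.6) equals $2^{-k-1}$, so that

$$
\lambda_1\ge(1+2k/5)\,2^{-k}.
$$

The gain over both earlier bounds is at least a factor $k/5$.

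### 2.2. Varying the constraint matrix at fixed angles

Keep the data of section 2.1 and let $B$ vary. By Theorem 4.1 and Lemma 3.3, one admissible $B$ gives $\lambda_1\le(1+k/2)2^{-k}$, while another gives

$$
\lambda_1\ge\tfrac45\min_{p\le k}\max(\mu_p,c_p^2)\ge\tfrac45\,2^{-(k+1)/2}.
$$

The cosines $c_p$ therefore do not fix the order of magnitude of $\lambda_1$, and a complete answer has to be an interval.

The next eigenvalues also matter, since the plateaus of MINRES observed in [7] depend on how many eigenvalues are small. Let $\mu_1=10^{-8}$, $\mu_2=10^{-4}$, and $\mu_i=1$ for $i>2$, with $\min(m,n-m)\ge2$. Suppose that the two cosines at the cut-off $p=2$ are $10^{-4}$ and $10^{-2}$. By Theorem 3.6 and (1.5), the ranges of $\lambda_1$ and $\lambda_2$ are, to two significant digits,

$$
[\,2.0\cdot10^{-8},\ 1.0\cdot10^{-4}\,]\qquad\text{and}\qquad[\,1.0\cdot10^{-4},\ 2.0\cdot10^{-4}\,].
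$$

At most one eigenvalue can be much smaller than $10^{-4}$, whatever the position of the principal vectors.

## 3. Optimal eigenvalue bounds for KKT matrices

Fix orthonormal eigenvectors $u_1,\dots,u_n$ of $A$, ordered like the $\mu_i$. If $A$ has multiple eigenvalues, any choice is allowed, and the angles refer to that choice. Let $U_p=[u_1,\dots,u_p]$, let $P$ be the orthogonal projector onto $\operatorname{Im}(B)$, and let $N=I-P$.

We denote by

$$
0\le c_{p,1}\le\dots\le c_{p,p}\le1
$$

the square roots of the eigenvalues of $U_p^TPU_p$. For $p\le m$, these are the cosines of the principal angles between $\operatorname{Im}(B)$ and $\operatorname{Im}(U_p)$. The sequence $c_p=c_{p,1}$ is nonincreasing and vanishes for $p>m$.

We write $\operatorname{eig}_j(X)$ for the $j$th smallest eigenvalue of a symmetric matrix $X$, $\preceq$ for the semidefinite order, $\|\cdot\|$ for the 2-norm, and $e_i$ for the coordinate vectors. Finally, let

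$$
h_\lambda(\mu)=\sigma^2+\lambda(\mu-\lambda),\qquad \rho_\sigma(\mu)=\tfrac12\left(\mu+\sqrt{\mu^2+4\sigma^2}\right).
$$

For $\lambda\ge0$, we have $h_\lambda(\mu)>0$ if and only if $\lambda<\rho_\sigma(\mu)$.

### 3.1. Basic spectral relations

For $\lambda>0$, consider the Schur complement

$$
S(\lambda)=A-\lambda I+\lambda^{-1}BB^T.
$$

The following facts are standard; see [9, section 5] for a related variational principle. A proof is given in Appendix A.

**Lemma 3.1.** *The matrix $\mathcal A$ has exactly $m$ negative eigenvalues. Moreover:*

(i) *For $\lambda>0$, the numbers $\lambda_j-\lambda$ and $\operatorname{eig}_j(S(\lambda))$ have the same sign.*

(ii) *Each $\lambda_j$ is nondecreasing in $A$ and in $BB^T$ for the semidefinite order.*

(iii) *If $BB^T=\sigma^2(I-ZZ^T)$ with $Z^TZ=I$, then $\lambda_1\le\rho_\sigma(\mu_1)$ and, for $0<\lambda<\rho_\sigma(\mu_1)$,*

$$
\lambda\le\lambda_1\iff\sigma^2Z^Th_\lambda(A)^{-1}Z\preceq I.
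$$

### 3.2. A secular equation for the small eigenvalues

Let $0\le\nu_1\le\dots\le\nu_{k+1}$ and $1\ge t_1\ge\dots\ge t_k\ge0$. Set $t_0=1$ and $t_{k+1}=0$. The weights $w_i=t_{i-1}^2-t_i^2$ are nonnegative and sum to one. Define

$$
\Phi(\lambda)=\sum_{i=1}^{k+1}w_i\,\frac{\nu_i-\lambda}{\sigma^2+\lambda(\nu_i-\lambda)},\qquad0\le\lambda<\rho_\sigma(\nu_1).\tag{3.1}
$$

We have $\Phi(\nu_1)\ge0$ and

$$
\Phi'(\lambda)=-\sum_iw_i\,\frac{\sigma^2+(\nu_i-\lambda)^2}{h_\lambda(\nu_i)^2}<0.\tag{3.2}
$$

We denote by

$$
L=L_\sigma(\nu_1,\dots,\nu_{k+1};\,t_1,\dots,t_k)
$$

the unique zero of $\Phi$. If there is no zero, which can happen only when $t_1=1$, we set $L=\rho_\sigma(\nu_1)$. In both cases $\nu_1\le L\le\nu_{k+1}$, and $L$ can be computed by bisection.

Since $\sigma^2\sum_iw_i/h_\lambda(\nu_i)=1-\lambda\Phi(\lambda)$, we have, for $0<\lambda<\rho_\sigma(\nu_1)$,

$$
\lambda\le L\iff\sigma^2\sum_i\frac{w_i}{h_\lambda(\nu_i)}\le1.\tag{3.3}
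$$

Equality on the right is the secular equation of a rank-one modification of a diagonal matrix, as in Golub [3]. The next lemma identifies the corresponding saddle point matrix, and the one after it gives estimates in closed form. Both are proved in Appendix B.

**Lemma 3.2.** *Let $A=\operatorname{diag}(\nu_1,\dots,\nu_{k+1})$ and $B=\sigma Q$, where the $k$ columns of $Q$ are an orthonormal basis of the orthogonal complement of $z=(\sqrt{w_1},\dots,\sqrt{w_{k+1}})^T$. Then $c_p=t_p$ for $1\le p\le k$, and $\lambda_1=L$. In particular, $L_\sigma(\mu,\gamma;c)=\Lambda_\sigma(\mu,\gamma,c)$.*

**Lemma 3.3.** *With $\Delta=\sum_{p=1}^kt_p^2(\nu_{p+1}-\nu_p)$, we have*

$$
\nu_1+\frac{4\sigma^2}{4\sigma^2+\nu_{k+1}^2}\,\Delta\ \le\ L\ \le\ \nu_1+\Delta.
$$

### 3.3. Deriving lower and upper bounds

The cosines limit the weight that a vector of $\operatorname{Ker}(B^T)$ can place on the first $p$ eigenvectors of $A$. All these limits apply to the same vector, so they can be combined by summation by parts. To reach $\lambda_j$, we may also discard a total of $j-1$ eigenvectors or principal vectors.

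**Theorem 3.4.** *Let $1\le a\le k<n$. Choose integers $1\le b_p\le p$ for $a\le p\le k$ such that*

$$
j=a+\sum_{p=a}^k(b_p-1)\le n.
$$

*If $t_a\ge\dots\ge t_k\ge0$ satisfy $t_p\le\max_{p\le q\le k}c_{q,b_q}$, then*

$$
\lambda_j\ge L_\sigma(\mu_a,\dots,\mu_{k+1};\,t_a,\dots,t_k).
$$

*Proof.* Let $L$ be the right-hand side and let $w_a,\dots,w_{k+1}$ be its weights. We may assume that $L>0$. Fix $0<\lambda<L$. The numbers $g_i=1/h_\lambda(\mu_i)$, $i\ge a$, are positive and nonincreasing.

The matrix $NU_qU_q^TN$ has the same nonzero eigenvalues as $U_q^TNU_q=I-U_q^TPU_q$. Its $b_q$th largest eigenvalue is therefore $1-c_{q,b_q}^2$. Let $V_q$ be spanned by orthonormal eigenvectors for its $b_q-1$ largest eigenvalues. The subspace

$$
\mathcal X=\{x:\ x\perp u_1,\dots,u_{a-1},\ \ Nx\perp V_q\text{ for }a\le q\le k\}
$$

has codimension at most $j-1$. We claim that

$$
\sigma^2\|Nx\|^2\le x^Th_\lambda(A)x\qquad(x\in\mathcal X).\tag{3.4}
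$$

The right-hand side equals $\sum_{i\ge a}(u_i^Tx)^2/g_i\ge0$, so we may assume that $Nx\ne0$. Put $z=Nx/\|Nx\|$. Since $Nz=z$ and $z\perp V_q$, we have $\|U_q^Tz\|^2\le1-c_{q,b_q}^2$. As $\|U_p^Tz\|\le\|U_q^Tz\|$ for $p\le q$, it follows that

$$
\|U_p^Tz\|^2\le1-t_p^2\qquad(a\le p\le k).
$$

Summation by parts and (3.3) now give

$$
\begin{aligned}
\sum_{i\ge a}g_i(u_i^Tz)^2
&\le g_{k+1}+\sum_{p=a}^k(g_p-g_{p+1})\|U_p^Tz\|^2\\
&\le g_{k+1}+\sum_{p=a}^k(g_p-g_{p+1})(1-t_p^2)
=\sum_{i=a}^{k+1}w_ig_i\le\sigma^{-2}.
\end{aligned}
$$

By the Cauchy–Schwarz inequality,

$$
\|Nx\|^2=(z^Tx)^2\le\Bigl(\sum_{i\ge a}g_i(u_i^Tz)^2\Bigr)\Bigl(\sum_{i\ge a}\frac{(u_i^Tx)^2}{g_i}\Bigr),
$$

which proves (3.4).

Since $BB^T\succeq\sigma^2P$, we have $\lambda S(\lambda)\succeq h_\lambda(A)-\sigma^2N$. Hence $S(\lambda)$ is positive semidefinite on $\mathcal X$, and $\operatorname{eig}_j(S(\lambda))\ge0$ by the Courant–Fischer theorem. Lemma 3.1(i) gives $\lambda_j\ge\lambda$. Let $\lambda$ tend to $L$. ∎

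The next result goes in the opposite direction: a small eigenvalue of $A$ together with a small cosine forces a small eigenvalue of $\mathcal A$. We use Weyl's inequality [5, Theorem 4.3.1]. For symmetric matrices of order $p$ and $1\le a,b\le p$ with $a+b>p$, it states that

$$
\operatorname{eig}_{a+b-p}(X+Y)\le\operatorname{eig}_a(X)+\operatorname{eig}_b(Y).
$$

**Theorem 3.5.** *Let $\Gamma\ge\mu_n$ and $1\le a,b\le p<n$. If $j=a+b-p$ satisfies $1\le j\le n-m$, then*

$$
\lambda_j\le\Lambda_\tau(\mu_a,\Gamma,c_{p,b}).
$$

*Proof.* Let $\Lambda$ be the right-hand side. For $\lambda>\Gamma$, the matrix $S(\lambda)$ is negative definite on $\operatorname{Ker}(B^T)$, which has dimension $n-m\ge j$. Thus $\lambda_j\le\Gamma$, and we may assume that $\Lambda<\Gamma$.

Fix $\Lambda<\lambda<\Gamma$ and set

$$
\eta=\Gamma-\lambda,\qquad\xi=\tau^2/\lambda,\qquad W=\eta I+\xi P,\qquad D=\operatorname{diag}(\mu_1,\dots,\mu_p).
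$$

Then $S(\lambda)\preceq U_p(D-\Gamma I)U_p^T+W$ and $W^{-1}=(\eta I+\xi N)/(\eta(\eta+\xi))$. The matrix $K=(U_p^TW^{-1}U_p)^{-1}$ therefore satisfies

$$
\operatorname{eig}_b(K)=\frac{\eta(\eta+\xi)}{\eta+\xi s^2},\qquad s^2=1-c_{p,b}^2.
$$

For $y\in\mathbb R^p$, the vector $x=W^{-1}U_pKy$ satisfies $U_p^Tx=y$ and $x^TWx=y^TKy$. The map $y\mapsto x$ is thus injective, and

$$
x^TS(\lambda)x\le y^T(D-\Gamma I+K)y.
$$

By Weyl's inequality,

$$
\operatorname{eig}_j(D-\Gamma I+K)\le\mu_a-\Gamma+\frac{\eta(\eta+\xi)}{\eta+\xi s^2}=\frac{\chi(\lambda)}{\lambda(\eta+\xi s^2)},
$$

where $\chi$ is (1.5) with $(\mu,\gamma,c,\sigma)$ replaced by $(\mu_a,\Gamma,c_{p,b},\tau)$. This is negative, because $\lambda$ lies strictly between the two largest roots of the monic cubic $\chi$.

Hence $S(\lambda)$ is negative definite on a subspace of dimension $j$, and $\lambda_j<\lambda$. Let $\lambda$ tend to $\Lambda$. ∎

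### 3.4. Collecting the results for one cut-off

We first apply these bounds in the setting of [7, Theorem 3.8], where the spectrum of $A$ is cut once. That theorem bounds $\lambda_1$ from below. We obtain the exact range of each of $\lambda_1,\dots,\lambda_p$.

**Theorem 3.6.** *Fix $n$, $m$, and $1\le p\le\min(m,n-m)$, together with numbers*

$$
0\le\mu_1\le\dots\le\mu_p\le\gamma\le\Gamma,\qquad0<\sigma\le\tau,\qquad0\le\kappa_1\le\dots\le\kappa_p\le1.
$$

*Consider all matrices (1.1) such that*

- *the $p$ smallest eigenvalues of $A$ are $\mu_1,\dots,\mu_p$, and the others lie in $[\gamma,\Gamma]$;*
- *the singular values of $B$ lie in $[\sigma,\tau]$;*
- *$c_{p,i}=\kappa_i$ for $1\le i\le p$.*

*For each $j\le p$, the set of values taken by $\lambda_j$ is*

$$
\Bigl[\ \max_{a+b=j+1}\Lambda_\sigma(\mu_a,\gamma,\kappa_b),\ \ \min_{a+b=p+j}\Lambda_\tau(\mu_a,\Gamma,\kappa_b)\ \Bigr],\tag{3.5}
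$$

*where $a$ and $b$ range over $\{1,\dots,p\}$.*

*Proof.* The upper bound is Theorem 3.5. For the lower bound, Lemma 3.1(ii) allows us to decrease $\mu_{p+1},\dots,\mu_n$ to $\gamma$ while keeping the eigenvectors. Apply Theorem 3.4 with $k=p$, $b_p=b$, $b_q=1$ for $q<p$, and all $t_q=\kappa_b$. Only the nodes $\mu_a$ and $\gamma$ carry weight, so the bound is $\Lambda_\sigma(\mu_a,\gamma,\kappa_b)$.

For the converse, let $C=\operatorname{diag}(\kappa_i)$ and consider

$$
A=\operatorname{diag}(\mu_1,\dots,\mu_p,\gamma'I_{n-p}),\qquad
B=\sigma'\begin{bmatrix}VC&0\\ (I-C^2)^{1/2}&0\\ 0&I_{m-p}\\ 0&0\end{bmatrix},
$$

with $V\in SO(p)$, $\gamma'\in[\gamma,\Gamma]$, and $\sigma'\in[\sigma,\tau]$. These matrices have the prescribed data. The parameter set is connected and $\lambda_j$ is continuous, so it suffices to reach both endpoints of (3.5).

Every permutation $\pi$ can be realized by a signed permutation matrix $V\in SO(p)$. Up to signs and ordering, $\mathcal A$ is then a direct sum of

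- $p$ matrices (1.4), with parameters $(\mu_i,\gamma',\kappa_{\pi(i)},\sigma')$;
- blocks $\begin{bmatrix}\gamma'&\sigma'\\ \sigma'&0\end{bmatrix}$ and $[\gamma']$.

The $p$ middle roots $\Lambda_{\sigma'}(\mu_i,\gamma',\kappa_{\pi(i)})$ are at most $\gamma'$, and the other nonnegative eigenvalues are at least $\gamma'$. These roots are therefore $\lambda_1,\dots,\lambda_p$ in some order.

Take $(\gamma',\sigma')=(\gamma,\sigma)$ and $\pi(i)=j+1-i$ for $i\le j$. Then $j$ of the roots are at most the left endpoint, so $\lambda_j$ equals that endpoint.

Take $(\gamma',\sigma')=(\Gamma,\tau)$ and $\pi(i)=p+j-i$ for $i\ge j$. Then $p-j+1$ of the roots are at least the right endpoint, so $\lambda_j$ equals that endpoint. ∎

## 4. Synthesis and perspectives

The bound (1.2) is obtained in [7] by selecting the most favorable cut-off. Theorem 3.4 lets us use all the cut-offs at once. Our main result is that no information is then lost.

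**Theorem 4.1.** *Let $1\le k\le m<n$, $0\le\mu_1\le\dots\le\mu_n$, $0<\sigma\le\tau$, and $1\ge c_1\ge\dots\ge c_k\ge0$. Set*

$$
L=L_\sigma(\mu_1,\dots,\mu_{k+1};\,c_1,\dots,c_k),\qquad R=\min_{1\le p\le k}\Lambda_\tau(\mu_p,\mu_n,c_p).
$$

*Thus, with $c_0=1$, the number $L$ is the solution in $[\mu_1,\rho_\sigma(\mu_1))$ of*

$$
\sum_{i=1}^{k}\frac{(c_{i-1}^2-c_i^2)(\mu_i-\lambda)}{\sigma^2+\lambda(\mu_i-\lambda)}+\frac{c_k^2(\mu_{k+1}-\lambda)}{\sigma^2+\lambda(\mu_{k+1}-\lambda)}=0,\tag{4.1}
$$

*or $\rho_\sigma(\mu_1)$ if there is none.*

(a) *Every matrix (1.1) with these data satisfies $L\le\lambda_1\le R$.*

(b) *Prescribe in addition all the singular values of $B$, the smallest being $\sigma$. Some matrix (1.1) with these singular values, the eigenvalues $\mu_1,\dots,\mu_n$, and the cosines $c_1,\dots,c_k$ has $\lambda_1=L$.*

(c) *Assume that $k\le\min(m-1,n-m)$. Prescribe only $\mu_1,\dots,\mu_{k+1}$, $\mu_n$, $c_1,\dots,c_k$, and the interval $[\sigma,\tau]$ containing the singular values. Then the set of values taken by $\lambda_1$ is exactly $[L,R]$.*

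*Proof.* (a) Apply Theorem 3.4 with $a=1$, all $b_p=1$, and $t_p=c_p$. Then apply Theorem 3.5 with $a=p$, $b=1$, and $\Gamma=\mu_n$.

(b) Take the matrix of Lemma 3.2 with $\nu_i=\mu_i$ and $t_p=c_p$. Form its direct sum with the blocks $\begin{bmatrix}\mu_i&\sigma\\ \sigma&0\end{bmatrix}$ for $k+2\le i\le m+1$ and $[\mu_i]$ for $m+2\le i\le n$. The result has the required dimensions, eigenvalues $\mu_i$, and cosines. The added nonnegative eigenvalues are at least $\mu_{k+1}\ge L$, so $\lambda_1=L$.

The constraint block is $\sigma Q$ with $Q^TQ=I$, so it remains to adjust its singular values. Let $(x,y)$ be an eigenvector for $L$. Choose a symmetric matrix $\Sigma$ whose eigenvalues are the prescribed singular values and such that $\Sigma y=\sigma y$. Replacing $\sigma Q$ by $Q\Sigma$ preserves the cosines, and

$$
Ax+Q\Sigma y=Ax+\sigma Qy=Lx,\qquad\Sigma Q^Tx=\frac L\sigma\,\Sigma y=Ly.
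$$

Hence $L$ is still an eigenvalue, and $\lambda_1=L$ by (a).

(c) We construct a connected family that has the prescribed data and reaches both $L$ and $R$. Let $d=n-m$, $s_p=(1-c_p^2)^{1/2}$, and

$$
A=\operatorname{diag}(\mu_1,\dots,\mu_{k+1},\mu_n,\dots,\mu_n).
$$

Given unit vectors $v_1,\dots,v_k\in\mathbb R^d$, start from $T_0=0$ and define

$$
E_p=s_p^2I-T_{p-1},\qquad z_p=E_p^{1/2}v_p,\qquad T_p=T_{p-1}+z_pz_p^T.
$$

If $\|T_{p-1}\|=s_{p-1}^2$, then $E_p\succeq0$, and

$$
s_p^2I-T_p=E_p^{1/2}(I-v_pv_p^T)E_p^{1/2}
$$

is positive semidefinite and singular. By induction, the construction is well defined and $\|T_p\|=s_p^2$ for all $p\le k$.

Let $Y\in\mathbb R^{(n-k)\times d}$ have orthonormal columns. Let $Z\in\mathbb R^{n\times d}$ have the rows $z_1^T,\dots,z_k^T$, followed by those of $Y(I-T_k)^{1/2}$. Then $Z^TZ=I$. Take $B=\sigma'Q$, where $\sigma'\in[\sigma,\tau]$ and the columns of $Q$ are an orthonormal basis of $\operatorname{Im}(Z)^\perp$. The smallest eigenvalue of $U_p^T(I-ZZ^T)U_p$ is $1-\|T_p\|=c_p^2$, as required.

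The matrices $Y$ form a connected set, because $n-k>d$. The unit sphere of $\mathbb R^d$ is connected if $d\ge2$; if $d=1$, then $k=1$ and we fix $v_1=e_1$. The eigenvalue $\lambda_1$ does not depend on the choice of $Q$, and this choice can locally be made continuously. Hence the values of $\lambda_1$ on this family form an interval.

First take $v_p=e_1$ for all $p$, $Y=[I_d\ \ 0]^T$, and $\sigma'=\sigma$. Then $z_p=(c_{p-1}^2-c_p^2)^{1/2}e_1$. The first column of $Z$ is the vector $z$ of Lemma 3.2 padded with zeros, and the others are coordinate vectors. This gives a direct sum of the kind used in (b), so $\lambda_1=L$.

Next take $v_p=e_p$, which is possible since $k\le d$, together with $Y=[0\ \ I_d]^T$ and $\sigma'=\tau$. The columns of $Z$ are $s_pe_p+c_pe_{m+p}$ for $p\le k$ and $e_{m+p}$ for $p>k$. As $m\ge k+1$, the diagonal entry of $A$ in position $m+p$ is $\mu_n$. Up to signs and ordering, $\mathcal A$ is then a direct sum of

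- $k$ matrices (1.4), with middle roots $\Lambda_\tau(\mu_p,\mu_n,c_p)$;
- blocks of order two, whose positive eigenvalues are at least $\rho_\tau(\mu_1)$;
- blocks $[\mu_n]$.

Since $\Lambda_\tau(\mu_1,\mu_n,c_1)\le\min(\rho_\tau(\mu_1),\mu_n)$, we obtain $\lambda_1=R$. ∎

The data entering (1.2) correspond to $k=r-1$ and $\sigma=\tau=\mu_n=1$. They satisfy the hypothesis of part (c), so $[L,R]$ is exactly what these data imply about $\lambda_1$.

With $k=m$, part (b) shows that no valid lower bound depending only on the eigenvalues of $A$, the singular values of $B$, and the sequence $(c_p)$ can exceed $L$ for any value of these data. In particular, $L$ is at least as large as (1.2) and (1.3). Section 2.1 shows that its ratio to both is unbounded. The theorem also covers the semidefinite and unnormalized cases raised in [7].

**Corollary 4.2.** *If $B^TB=I$ and $\mu_n\le1$, then (1.6) holds, and its constant $4/5$ cannot be increased. Under the assumptions of (1.2), the lower bound in (1.6) is at least (1.2), and it is strictly larger whenever (1.2) exceeds $\mu_1$.*

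*Proof.* Theorem 4.1(a) with $k=m$ and Lemma 3.3 give (1.6).

In (1.4), take $\mu=0$, $\gamma=\sigma=1$, and $c^2=5/8$. Then $\chi(1/2)=0$, so $\lambda_1=1/2=\frac45c^2$. The constant is therefore optimal, and by continuity it remains optimal among positive definite $A$.

Since the cosines are nonincreasing, the sum in (1.6) is at least $c_p^2(\mu_{p+1}-\mu_1)$ for every $p\le m$. The comparison follows from

$$
\frac{\mu_1+\frac45c_p^2\mu_{p+1}}{1+\frac45c_p^2}=\mu_1+\frac{\frac45c_p^2(\mu_{p+1}-\mu_1)}{1+\frac45c_p^2}.\qquad∎
$$

Theorem 3.6 uses all the angles at one cut-off, and Theorem 4.1 uses one angle at every cut-off. Theorem 3.4 gives valid bounds when all the angles at all cut-offs are known. The following result, proved in Appendix C, shows that the optimal bound for such data cannot be evaluated to arbitrary accuracy in polynomial time unless P = NP.

**Proposition 4.3.** *The following problem is NP-hard. The input consists of $n$, $m$, and rational numbers written in binary: eigenvalues $0<\mu_1<\dots<\mu_n\le1$, realizable squared cosines $c_{p,i}^2$ for $1\le i\le p\le m$, and a tolerance $\delta>0$. The task is to compute, within $\delta$, the minimum of $\lambda_1$ over all real matrices (1.1) with these data and $B^TB=I$.*

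The reduction uses exponentially small tolerances, so it does not exclude efficient coarse approximations. Two other questions are left open. One is the largest possible value of $\lambda_1$ when the entire spectrum of $A$ is prescribed together with the $c_p$. The other is the optimal use of angles with the individual singular subspaces of an ill-conditioned $B$.

## Appendix A. Proof of Lemma 3.1

The quadratic form of $\mathcal A$ is nonnegative on the vectors $(x,0)$. On the vectors $(-\varepsilon By,y)$, it equals

$$
\varepsilon^2(By)^TA(By)-2\varepsilon\|By\|^2,
$$

which is negative for $y\ne0$ when $\varepsilon>0$ and $\varepsilon\mu_n<2$. There are thus exactly $m$ negative eigenvalues.

For $\lambda>0$, block elimination shows that $\mathcal A-\lambda I$ is congruent to $\operatorname{diag}(S(\lambda),-\lambda I_m)$. Sylvester's law of inertia gives (i). Statement (ii) follows because $S(\lambda)$ is nondecreasing in $A$ and in $BB^T$.

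In (iii), we have $\lambda S(\lambda)=H-\sigma^2ZZ^T$ with $H=h_\lambda(A)$. If $\lambda>\rho_\sigma(\mu_1)$, then $u_1^THu_1<0$, so $\lambda_1<\lambda$. If $0<\lambda<\rho_\sigma(\mu_1)$, then $H$ is positive definite. In that case $S(\lambda)\succeq0$ is equivalent to $\sigma\|H^{-1/2}Z\|\le1$, that is, to $\sigma^2Z^TH^{-1}Z\preceq I$. ∎

## Appendix B. Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Here $P=I-zz^T$. Its leading principal submatrix of order $p$ has smallest eigenvalue $1-\sum_{i\le p}w_i=t_p^2$.

By Lemma 3.1(iii) and (3.3), the conditions $\lambda\le\lambda_1$ and $\lambda\le L$ are equivalent for $0<\lambda<\rho_\sigma(\nu_1)$. Both $\lambda_1$ and $L$ belong to $[0,\rho_\sigma(\nu_1)]$, so they are equal. For $k=1$, the matrix is (1.4) up to signs. ∎

*Proof of Lemma 3.3.* Put $f_\lambda(\nu)=(\nu-\lambda)/h_\lambda(\nu)$, and note that $\sum_iw_i\nu_i=\nu_1+\Delta$. For $0<\lambda<L$ and $\nu\ge\nu_1$,

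$$
\frac{\nu-\lambda}{\sigma^2}-f_\lambda(\nu)=\frac{\lambda(\nu-\lambda)^2}{\sigma^2h_\lambda(\nu)}\ge0.
$$

Hence $0\le\Phi(\lambda)\le(\nu_1+\Delta-\lambda)/\sigma^2$, which gives the upper bound.

For the lower bound, we may assume that $\gamma=\nu_{k+1}>\nu_1$. Put $c^2=\Delta/(\gamma-\nu_1)\in[0,1]$. For $0\le\lambda<\rho_\sigma(\nu_1)$, the function $f_\lambda$ is concave on $[\nu_1,\gamma]$, because its derivative $\sigma^2/h_\lambda(\nu)^2$ is nonincreasing. It lies above its chord, so

$$
\Phi(\lambda)\ge(1-c^2)f_\lambda(\nu_1)+c^2f_\lambda(\gamma).
$$

Therefore $L\ge\Lambda$, where $\Lambda=\Lambda_\sigma(\nu_1,\gamma,c)$. Finally, (1.5) gives

$$
\Lambda-\nu_1=\frac{\sigma^2\Delta}{\sigma^2+\Lambda(\gamma-\Lambda)}\ge\frac{\sigma^2\Delta}{\sigma^2+\gamma^2/4}.\qquad∎
$$

## Appendix C. Proof of Proposition 4.3

We reduce from the NP-complete problem PARTITION [2]: given positive integers $\beta_1,\dots,\beta_q$, decide whether some signed sum $\sum_p\pm\beta_p$ vanishes.

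Let $\beta=\sum_p\beta_p$ and $\varepsilon=1/(M\beta^2)$, where $M\ge10$ is an absolute integer constant fixed below. Set $m=q+1$, $n=m+2$, and $\ell_p=\frac\varepsilon2\sum_{i<p}\beta_i\le\frac1{20}$. For $p\le m$, prescribe

$$
c_{p,1}^2=\tfrac12-\ell_p,\qquad c_{p,2}^2=1-\ell_p\quad(p\ge2),\qquad c_{p,i}=1\quad(i\ge3).
$$

*The admissible matrices.* Work in the eigenbasis of $A$. Let the columns of $Z\in\mathbb R^{n\times2}$ be an orthonormal basis of $\operatorname{Ker}(B^T)$, let $z_i^T$ be the rows of $Z$, and put $T_p=\sum_{i\le p}z_iz_i^T$. The prescribed cosines mean exactly that

$$
T_p=\ell_pI+\tfrac12v_pv_p^T\qquad(p\le m)
$$

for some unit vectors $v_p\in\mathbb R^2$.

If $\theta_p$ is the angle from $v_p$ to $v_{p+1}$, the eigenvalues of $T_{p+1}-T_p$ are $(\varepsilon\beta_p\pm\sin\theta_p)/2$. This difference has the form $zz^T$ if and only if $|\sin\theta_p|=\varepsilon\beta_p$. Every such sequence is realized, since $Z$ can be completed by the two rows of $(I-T_m)^{1/2}$.

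Modulo $\pi$, the possible angles from $v_1$ to $v_m$ are therefore exactly the numbers $\theta=\sum_p\pm\arcsin(\varepsilon\beta_p)$. As $0\le\arcsin x-x\le x^3$ on $[0,1]$,

$$
\Bigl|\theta-\varepsilon\sum_p\pm\beta_p\Bigr|\le\varepsilon^3\beta^3\le\varepsilon/M^2,
$$

and in particular $|\theta|\le1/5$. If a partition exists, then $\min\sin^2\theta\le\varepsilon^2/M^4$. Otherwise $\min\sin^2\theta\ge\varepsilon^2/4$.

*The eigenvalue.* First take $A=\operatorname{diag}(0,\frac12,\dots,\frac12,1,1)$. Let $L$ be as in Theorem 4.1 with $k=m$ and $\sigma=1$, and let $\Phi$ be the corresponding function (3.1). Theorem 4.1(a) and Lemma 3.3 give $\frac13\le L\le\lambda_1\le\frac12$.

For $\lambda\in(0,1)$, put $g=1/h_\lambda$, $d_1=g(0)-g(\frac12)$, and $d_2=g(\frac12)-g(1)$. Then

$$
Z^Tg(A)Z=g(1)I+d_1T_1+d_2T_m.
$$

Let $\omega$ be the smaller eigenvalue of $d_1v_1v_1^T+d_2v_mv_m^T$, so that

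$$
\omega(d_1+d_2-\omega)=d_1d_2\sin^2\theta,\qquad0\le\omega\le\tfrac12(d_1+d_2).
$$

The largest eigenvalue of $Z^Tg(A)Z$ is

$$
g(1)+d_1(1-c_1^2)+d_2(1-c_m^2)-\tfrac12\omega=1-\lambda\Phi(\lambda)-\tfrac12\omega.
$$

By Lemma 3.1(iii) and continuity, it equals one at $\lambda=\lambda_1$. At this point, therefore, $-\lambda_1\Phi(\lambda_1)=\omega/2$.

On $[\frac13,\frac12]$, the quantities $d_1$, $d_2$, and $-\Phi'$ lie between positive absolute constants; see (3.2). Since $\Phi(L)=0$, the mean value theorem gives an integer constant $C\ge1$, independent of $M$ and of the instance, such that

$$
C^{-1}\sin^2\theta\le\lambda_1-L\le C\sin^2\theta.
$$

*The reduction.* Fix $M$ with $M^4\ge8C^2$. The minimum of $\lambda_1-L$ is at most $\varepsilon^2/(8C)$ if a partition exists, and at least $\varepsilon^2/(4C)$ otherwise.

Put $\delta=\varepsilon^2/(100C)$. Move the diagonal entries of $A$ by at most $\delta$ to strictly increasing rationals of polynomial size in $(0,1]$. This leaves the cosines unchanged and moves $\lambda_1$ by at most $\delta$. The number $L$ can be computed within $\delta$ by bisection in polynomial time.

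Since $3\delta$ is less than half the gap between the two cases, an approximation of the minimum within $\delta$ decides the instance. ∎
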